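# Parameter Free Outlier Identification for Robust PCA at the Optimal Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the outlier model of robust PCA, some of $N$ points in $\mathbb R^n$ lie near an unknown $r$ dimensional subspace and the others have uniformly random directions. Menon and Kalyani gave a parameter free threshold on the minimum angle that removes every outlier with probability $1-\alpha$. We obtain the same guarantee, for arbitrary inliers and every sample size, from a parameter free threshold on the angle to an estimated subspace. We also determine, with its sharp constant, the noise level up to which any algorithm can separate Gaussian inliers from outliers exactly. The formula includes the cost of not knowing the subspace, and allows $n$ to be much smaller or much larger than $N$. The proposed algorithm attains this limit in polynomial time when outliers are sparse, and under an explicit condition at constant outlier fractions. Every threshold on the minimum angle misses the limit by an unbounded factor.

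## I. Introduction

Principal component analysis (PCA) fits a low dimensional subspace to data, and a few grossly corrupted points can ruin the fit. In the outlier model of robust PCA, the remedy is to find these points and discard them. This should not require the dimension of the subspace, the number of outliers or the noise level, which are rarely known.

The main theorem of Menon and Kalyani [1] provides such a rule. Let $q_i$ be the smallest acute angle between point $i$ and any other point. For uniformly distributed outliers and uniformly distributed inliers on a random subspace, it states that with probability at least $1-\alpha$ all outliers satisfy

$$q_i>\zeta=\left[\frac{4\sqrt\pi\,\Gamma(\frac{n+1}2)\log\frac1{1-\alpha/2}}{N^2\,\Gamma(\frac n2)}\right]^{1/(n-1)}.\tag{1}$$

Their algorithm, ROMA, discards the points above $\zeta$. The value of such a guarantee depends on how many inliers survive it. We ask how much noise a rule with this guarantee can tolerate while keeping all of them.

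### A. Related work

A sequel [2] replaces (1) by a less conservative threshold and studies noise and structured outliers. Heckel and Bölcskei [3] had earlier thresholded the same statistic. Their condition for keeping all noisy inliers requires a signal to noise ratio (SNR) of order at least $\sqrt{r\log N/n}$. Other outlier scores use sums of coherences [4] or $\ell_1$ representations [5]. Robust subspace estimators are surveyed in [6], and a sharp transition for Tyler's estimator on noiseless data appears in [7]. These works do not identify the noise level at which exact identification becomes impossible.

The closest results of that kind are by Ndaoud [8] and by Chen and Yang [9], for Gaussian mixtures with different means. From [8] we take the idea of revealing all labels but one in a lower bound. Our two classes have the same mean, and their difference has growing rank, so both the threshold and its proof differ.

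Several tools are borrowed. The singular value and overlap formulas in Lemma 1 are those of the spiked model [10], [11]; see [12] for extreme aspect ratios and [13] for growing rank. We need them simultaneously for all subsets of the data, and derive this by a block reduction as in [14]. Refining a rough labelling through sample splitting is familiar from community detection [15]. Our final selection is Hochberg's step-up rule, rescaled for dependence as by Romano and Shaikh [16]. The converse uses a conditioned second moment as in [17], and the sign symmetry behind rotation equivariant covariance estimation [18].

### B. Motivation and proposed approach

The minimum angle compares a point with a single neighbour, so it does not average out noise. We compare each point with a subspace estimated without it. The contributions are as follows.

i. We give a parameter free threshold that removes all outliers with probability at least $1-\alpha$, with no model for the inliers (Theorem 1).

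ii. We find the sharp threshold for exact recovery in noise, with a converse that applies to all algorithms (Theorem 2). This is the main result. The critical SNR has order
$$\frac{\sqrt{r\log N}}{n}+\frac{r}{\sqrt{nN}}.$$

iii. We show that the proposed algorithm attains this threshold under an explicit condition on the outlier fraction, and is otherwise within a constant factor of it (Corollary 1).

iv. We show that every threshold on $q_i$, including those of [1]–[3], fails when the SNR is $o(\sqrt{r/n})$ (Theorem 3).

For example, take $r=\sqrt n$, $N=n^2$ and half of the points outliers. The minimum angle then needs an SNR of order at least $n^{-1/4}$, while the proposed algorithm works at the optimal order $n^{-3/4}\sqrt{\log n}$.

## II. Problem setup and notations

The data are $\mathbf m_1,\dots,\mathbf m_N\in\mathbb R^n$, with $n\ge2$, $N\ge3$ and directions $\mathbf x_i=\mathbf m_i/\|\mathbf m_i\|$. The inlier and outlier index sets $\mathcal I,\mathcal O$ have sizes $N_{\mathcal I},N_{\mathcal O}$. Put $L=\log N$ and $q_i=\min_{j\ne i}\cos^{-1}|\mathbf x_i^T\mathbf x_j|$.

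**Assumption 1.** For each $i\in\mathcal O$, conditionally on the other points, $\mathbf x_i$ is uniform on the unit sphere.

Outlier identification needs nothing more. For inlier recovery we use the following model.

**Assumption 2.** The set $\mathcal I$ is uniformly random of size $N_{\mathcal I}$, and $U$ is a uniformly random $n\times r$ matrix with orthonormal columns. With independent standard Gaussian $\mathbf a_i\in\mathbb R^r$ and $\mathbf z_i\in\mathbb R^n$,
$$\mathbf m_i=\sqrt\lambda\,U\mathbf a_i+\mathbf z_i\quad(i\in\mathcal I),\qquad \mathbf m_i=\mathbf z_i\quad(i\in\mathcal O).$$

The inlier covariance is $\Sigma=I+\lambda UU^T$, and the SNR is $\lambda r/n$. For the directions, the limit $\lambda=\infty$ is allowed and is the model of [1].

**Assumption 3.** As $N\to\infty$,
$$N_{\mathcal I}\asymp N,\quad \log N_{\mathcal O}\asymp L,\quad \log n=O(L),\quad L=O(r),\quad r=o(n),\quad r^2=o(NL).$$

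**Definition 1** ([1])**.** An algorithm with outputs $\hat{\mathcal I},\hat{\mathcal O}$ has the outlier identification property OIP($\alpha$) if $\mathbb P(\mathcal O\subseteq\hat{\mathcal O})\ge1-\alpha$. It has the exact recovery property ERP($\alpha$) if $\mathbb P(\hat{\mathcal I}=\mathcal I)\ge1-\alpha$.

**Definition 2.** Let $\Lambda(y)=y-1-\log y$, and define $u_-<1<u_+$ by
$$\tfrac r2\Lambda(u_+)=\log N_{\mathcal O},\qquad \tfrac r2\Lambda(u_-)=\log N_{\mathcal I}.$$
With $\beta=n/N_{\mathcal I}$, set
$$\lambda_0=\frac{u_+}{u_-}-1,\qquad \lambda_*=\frac{\lambda_0+\sqrt{\lambda_0^2+4\beta(1+\lambda_0)}}2.\tag{2}$$

Equivalently, $\lambda_*>\sqrt\beta$ solves $\lambda\rho_*(\lambda)=\lambda_0$, where
$$\rho_*(\lambda)=\frac{1-\beta/\lambda^2}{1+\beta/\lambda}$$
is increasing for $\lambda\ge\sqrt\beta$. Write $h=\sqrt{L/r}=O(1)$. Then $u_-$ is bounded away from zero, and
$$u_+-1\asymp1-u_-\asymp\lambda_0\asymp h,\qquad\lambda_*\asymp h+\sqrt{n/N}.\tag{3}$$
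Convexity of $s\mapsto\Lambda(e^s)$ gives, for $0<\delta<1$,
$$\Lambda(y^{1+\delta})\ge(1+\delta)\Lambda(y),\qquad\Lambda(y^{1-\delta})\le(1-\delta)\Lambda(y).\tag{4}$$

**Other notations.** For an index set $T$, the matrix $H_T$ has columns $\sqrt n\,\mathbf x_i$, $i\in T$, and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The projector onto its first $j$ left singular vectors is $Q_T^{(j)}$, with ties and rank deficiency resolved by a fixed rule. We write $Q_T=Q_T^{(r)}$. Let $B_j(y)$ be the probability that a $\mathrm{Beta}(\frac j2,\frac{n-j}2)$ variable is at least $y$, and let
$$e_m(\theta)=n+m+\sqrt{nm}\,(\theta+1/\theta),\qquad \varepsilon=\sqrt{L/n}+\lambda r/n.$$
Matrix error terms are in operator norm. Positive constants $c,C$ may depend on fixed parameters and on the constants in Assumption 3. "W.h.p." means with probability tending to one.

## III. Algorithm and features

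### A. Basic principle and description

If a rank $j$ projector $Q$ is computed without an outlier $\mathbf x_i$, then $B_j(\|Q\mathbf x_i\|^2)$ is exactly uniform on $[0,1]$, however poor $Q$ may be. The quality of $Q$ matters only for inliers. To improve it, we screen the training points once and refit. We call the procedure Removal of Outliers using Subspace Angles (ROSA).

**Algorithm 1 (ROSA).** *Input:* the data and the level $\alpha\in(0,1)$.

1. Split the indices into $K=\max(3,\lceil L\rceil)$ fixed folds $\mathcal F_k$ whose sizes differ by at most one. Let $S_k$ be the complement of $\mathcal F_k$. Perform steps 2–4 for each $k$.
2. Let $r_k$ be the number of $j$ with $\sigma_j^2(H_{S_k})\ge\frac12\big[\sigma_1^2(H_{S_k})+e_{|S_k|}(1)\big]$, truncated to $[1,n-1]$.
3. For $k'\ne k$ and $i\in\mathcal F_{k'}$, place $i$ in $T_k$ if $B_{r_k}\big(\|Q^{(r_k)}_{S_k\setminus\mathcal F_{k'}}\mathbf x_i\|^2\big)\le K^{-2}$.
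4. For $i\in\mathcal F_k$, compute
$$p_i=2\min\Big\{B_{r_k}\big(\|Q^{(r_k)}_{T_k}\mathbf x_i\|^2\big),\;N B_1(\cos^2q_i)\Big\}.$$
5. Sort the scores increasingly. Let $l^*$ be the largest $l$ with $p_{(l)}\le\frac{\alpha}{4(N-l+1)}$, or $0$ if there is none.

*Output:* the first $l^*$ indices as $\hat{\mathcal I}$, and the others as $\hat{\mathcal O}$.

### B. Feature: parameter free

The algorithm does not use $r$, $\lambda$ or $N_{\mathcal O}$. As in ROMA, $\alpha$ is only the permitted failure probability, and only the directions of the points enter.

### C. Feature: cost

There are $O(L^2)$ singular value decompositions and one Gram matrix computation. The cost is $O(N^2n\log^2N)$, compared with $O(N^2n)$ for ROMA.

## IV. Theoretical analysis of ROSA

We prove OIP($\alpha$), locate the threshold for exact recovery, and then compare with the minimum angle. Two lemmas come first. Both use Assumptions 2 and 3 and are conditional on $U$ and $\mathcal I$.

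For a set $T$ with $m$ points, of which $m_1$ are inliers, put
$$\theta_T=\frac{\lambda m_1}{\sqrt{nm}},\qquad\rho_T=\frac{1-\theta_T^{-2}}{1+n/(\lambda m_1)}.$$

**Lemma 1.** *Let $\lambda\ge\lambda_*/2$ and $\lambda r=o(n)$. Fix $\delta>0$, and call $T$ admissible if $m_1\ge N_{\mathcal I}/2$ and $\theta_T\ge1+\delta$. For some $d=o(r)$, with probability $1-O(N^{-3})$, the following hold simultaneously.*

*a) For every admissible $T$, all but at most $d$ of $\sigma_1^2(H_T),\dots,\sigma_r^2(H_T)$ equal $e_m(\theta_T)+o(\lambda N)$. Also $\sigma_{r+d+1}^2(H_T)\le e_m(1)+o(\lambda N)$.*

*b) For every admissible $T$, $\|Q_TU\xi\|^2\ge(1-o(1))\rho_T\|\xi\|^2$ on a subspace of $\mathbb R^r$ of codimension at most $d$.*

*c) For every $T$ with $m\ge N_{\mathcal I}/2$, and every $\theta\ge\max(\theta_T,1+\delta)$ with $\theta\asymp\lambda\sqrt{N/n}$, we have $\sigma^2_{\lceil r/2\rceil}(H_T)\le e_m(\theta)+o(\lambda N)$.*

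*For one fixed admissible set, a) and b) hold with $d=0$ with probability $1-O(N^{-3})$.*

**Lemma 2.** *Let $\nu=O(1)$ and $\varepsilon=o(\nu)$. Let $Q$ be a fixed rank $r$ projector with $\lambda\|QU\xi\|^2\ge\nu\|\xi\|^2$ on a subspace of codimension $o(r)$. For fixed $\delta>0$ and $1\le t\le1+(1-\delta)\nu$, an inlier direction $\mathbf x$ satisfies*
$$\mathbb P\big(n\|Q\mathbf x\|^2\le rt\big)\le\exp\Big\{-(1-o(1))\frac r2\Lambda\Big(\frac t{1+\nu}\Big)\Big\}+O(N^{-3}).$$

The proofs are in Appendix A.

### A. The parameter free threshold removes all outliers

**Theorem 1.** *Under Assumption 1, ROSA has OIP($\alpha$) for every $n$ and $N$. Moreover, it keeps every point with $q_i\le32^{-1/(n-1)}\zeta$.*

*Proof.* Let $i\in\mathcal O\cap\mathcal F_k$, and condition on the other points. This fixes $r_k$ and $Q_{T_k}^{(r_k)}$, so the first Beta tail in step 4 is uniform. A union bound gives $\mathbb P(B_1(\cos^2q_i)\le y)\le Ny$. Hence $\mathbb P(p_i\le y)\le y$.

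Suppose $j\ge1$ outliers are kept. Then $N-l^*\ge N_{\mathcal O}-j$, so each of them has score at most $\alpha/(4(N_{\mathcal O}-j+1))$. If $j\le N_{\mathcal O}/2$, some outlier has score at most $\alpha/(2N_{\mathcal O})$, which has probability at most $\alpha/2$. Otherwise more than half of the outliers have score at most $\alpha/4$. By Markov's inequality this also has probability at most $\alpha/2$.

For the second claim, use $\sin\phi\le\phi$ in the density of a uniform angle to get
$$B_1(\cos^2\phi)\le\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}\phi^{n-1}.$$
At $\phi=\zeta$ the right side is at most $4\alpha/N^2$. The stated bound on $q_i$ therefore gives $p_i\le\alpha/(4N)$, and step 5 keeps $i$. ∎

### B. The sharp threshold for exact recovery in noise

**Theorem 2.** *Let Assumptions 2 and 3 hold. Fix $\eta\in(0,1)$, and let $\alpha$ be fixed or, more generally, $\alpha=N^{-o(1)}$.*

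*a) If $\lambda\ge(1+\eta)\max\{\lambda_*,\sqrt{nN}/N_{\mathcal I}\}$, then ROSA has ERP($\alpha+o(1)$).*

*b) If $\lambda\ge(1+\eta)\lambda_*$, then a variant of ROSA that knows the parameters and uses exhaustive search has ERP($\alpha+o(1)$).*

*c) If $\lambda\le(1-\eta)\lambda_*$, then $\mathbb P(\hat{\mathcal I}=\mathcal I)\to0$ for every algorithm. This holds even if it knows $r,\lambda,N_{\mathcal I}$ and the unnormalized data.*

Thus $\lambda_*$ is the exact threshold. It is asymptotic to $\lambda_0$ when $NL\gg nr$, and to $\sqrt{\beta(1+\lambda_0)}$ when $NL\ll nr$. If $r\gg L$, then $\lambda_0\sim2(\sqrt{\log N_{\mathcal I}}+\sqrt{\log N_{\mathcal O}})/\sqrt r$.

*Proof of a).* It suffices to show that w.h.p. every inlier has
$$p_i\le\frac{\alpha}{4(N_{\mathcal O}+1)}.\tag{5}$$
Indeed, (5) forces $l^*\ge N_{\mathcal I}$, and Theorem 1 excludes the outliers with probability $1-\alpha$. Passing to subsequences, we may assume that either $\lambda r=o(n)$ or $\lambda r\ge cn$. Steps 1–3 treat the first case.

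*Step 1: rank.* The complement $S$ of one or two folds has $m\sim N$ and $m_1\sim N_{\mathcal I}$, so $\theta_S\ge1+\eta/2$. Apply Lemma 1 with $d=0$ to these $O(K^2)$ sets. Since $e_m(\theta_S)-e_m(1)\ge c\lambda N$, all $r_k$ equal $r$ w.h.p. We may therefore analyze the algorithm with $r_k$ replaced by $r$.

*Step 2: screening.* For these sets,
$$\lambda\rho_S\asymp\lambda\rho_*(\lambda)\asymp\frac{\lambda}{1+\beta/\lambda},\qquad\lambda\rho_*(\lambda)\ge(1+\eta)\lambda_0.$$
We have $\sqrt{L/n}=o(h)$, and $(r/n)(1+\beta/\lambda)\to0$ by (3). Therefore
$$\varepsilon=o\big(\min\{1,\lambda\rho_*(\lambda)\}\big).\tag{6}$$

Use Lemma 2 with $\nu=\min(1,\lambda\rho_S/2)\ge ch$ and $t=1+\nu/2$. Fact (F2) of Appendix A gives $B_r(tr/n)\le N^{-c}\le K^{-2}$. So an inlier fails the screening with probability at most $N^{-c}$. An outlier passes with probability exactly $K^{-2}$.

The expected number of screening errors, summed over $k$, is $O(N/K)$. By Markov's inequality, w.h.p.
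$$\max_k|T_k\,\triangle\,\mathcal I|=o(N).\tag{7}$$

*Step 3: final scores.* By (7), each $T_k$ is admissible and $\rho_{T_k}\sim\rho_*(\lambda)$. Although $T_k$ depends on the data, Lemma 1 b) covers it. W.h.p., every $Q_{T_k}$ thus meets the hypothesis of Lemma 2 with
$$\nu=\min\{(1-o(1))\lambda\rho_*(\lambda),\,C\}\ge(1+\eta/2)\lambda_0,$$
where $C$ is a large constant. Whether it does so depends only on points outside $\mathcal F_k$, so we may condition on those points.

Choose a fixed $\delta>0$ with $(1+\lambda_0)^{1+\delta}\le1+(1+\eta/4)\lambda_0$, and let $t=u_+^{1+\delta}$. Then $t-1\le(1+\eta/4)\lambda_0$ and $t/(1+\nu)\le u_-^{1+\delta}$. By Lemma 2 and (4), an inlier in $\mathcal F_k$ has $n\|Q_{T_k}\mathbf x_i\|^2\le rt$ with probability $O(N_{\mathcal I}^{-1-\delta/2})$. W.h.p. this happens to no inlier. Then (F2) and (4) give $p_i\le2N_{\mathcal O}^{-1-\delta}$ for all inliers, which implies (5).

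*Step 4: the case $\lambda r\ge cn$, including $\lambda=\infty$.* Write $H_T=UA_1+E$, where the columns of $A_1$ are $\sqrt n\,U^T\mathbf x_i$ for inliers and zero for outliers. W.h.p., each column of $E$ is $\mathbf z_i$ or $(I-UU^T)\mathbf z_i$ times a factor of at most 2. Hence $\|E\|=O(\sqrt n+\sqrt N)$ for all $T$.

For a fixed set of at least $N_{\mathcal I}/2$ inliers, $\mathbb EA_1A_1^T=a^2I$ with $a^2\asymp nN/r\gg n+N$. The summands have norm at most $n$, and $N/r\gg\sqrt{N/L}$. By (F4), $A_1A_1^T=a^2(I+o(1))$ with probability $1-O(N^{-3})$. It follows that $r_k=r$, and that $\|Q_T-UU^T\|=o(1)$ whichever outliers $T$ contains.

For an independent inlier, put $\mathbf y=U\mathbf a+\mathbf z/\sqrt\lambda$. Since $L=O(r)$, chi-square bounds give $\|Q_T\mathbf y\|^2\ge cr$ and $\|\mathbf y\|^2\le Cr$ with probability $1-O(N^{-3})$. By (F2), its Beta tail is then at most $e^{-cn}\le N^{-2}$. So w.h.p. all inliers pass the screening, and $T_k\cap\mathcal I$ is the fixed set $S_k\cap\mathcal I$. The same argument for $T=T_k$ gives (5). ∎

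*Proof of b).* By a), assume $\lambda<(1+\eta)\sqrt{nN}/N_{\mathcal I}$. Then $\lambda N\asymp\sqrt{nN}$ and $\lambda r=o(n)$. Take $r_k=r$ and $m=N_{\mathcal I}-\lceil N/K\rceil$. Let $T_k$ maximize $\sigma_{\lceil r/2\rceil}(H_T)$ over the $m$-element subsets of $S_k$.

Put $\theta_0=\lambda\sqrt{m/n}\in[1+\eta/2,C]$. A subset consisting of inliers exists, and by Lemma 1 a) its squared objective is $e_m(\theta_0)+o(\sqrt{nm})$. For any small fixed $\delta$, Lemma 1 c) bounds the squared objective of every subset with $m_1\le(1-\delta)m$ by $e_m((1-\delta)\theta_0)+o(\sqrt{nm})$, which is smaller. Hence (7) holds. So does (6), and Step 3 applies unchanged. ∎

Part c) is proved in Appendix B.

**Corollary 1.** *ROSA attains the sharp threshold $\lambda_*$ if $N_{\mathcal O}=o(N)$, or if*
$$N_{\mathcal O}/N_{\mathcal I}\le\lambda_0\big(1+\sqrt{N/n}\big).\tag{8}$$
*In all cases covered by Assumption 3, it is within a factor $\sqrt{N/N_{\mathcal I}}$ of the threshold.*

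*Proof.* Let $\lambda_1=\sqrt{nN}/N_{\mathcal I}$. Since $\lambda_*\ge\sqrt\beta$, we have $\lambda_1\le\lambda_*\sqrt{N/N_{\mathcal I}}$. Also $\lambda_1\rho_*(\lambda_1)=(N_{\mathcal O}/N_{\mathcal I})/(1+\sqrt{N/n})$, so (8) is equivalent to $\lambda_1\le\lambda_*$. ∎

In particular, when $NL\gg nr$, ROSA is optimal at every fixed outlier fraction below one.

### C. Why not use a better threshold on the minimum angle?

**Theorem 3.** *Under Assumptions 2 and 3, if $\lambda=o(\sqrt{n/r})$, then w.h.p. $\max_{i\in\mathcal I}q_i>\min_{i\in\mathcal O}q_i$. On this event no rule that keeps the points below a threshold on $q_i$ recovers $\mathcal I$.*

The proof is in Appendix C. By (3), $\sqrt{n/r}$ exceeds $\lambda_*$ by a factor of order $\min\{\sqrt{n/L},\sqrt{N/r}\}$. This factor diverges throughout Assumption 3.

## V. Conclusion and future research

A parameter free threshold can remove all outliers with a prescribed finite sample probability and, under the conditions of Corollary 1, keep all inliers up to the largest noise level that any method tolerates. The optimality statement is asymptotic and concerns isotropic Gaussian inliers. It does not cover ranks $o(\log N)$, ranks of order $\min(n,\sqrt{N\log N})$ or more, or a vanishing inlier fraction. Between $\lambda_*$ and $\sqrt{nN}/N_{\mathcal I}$, when this interval is nonempty, our recovery procedure takes exponential time. Whether polynomial time suffices there is left open.

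## Appendix A. Useful facts and proofs of Lemmas 1 and 2

**(F1)** Let $G$ be a $p\times p'$ standard Gaussian matrix, and let $d_0\ge0$ be an integer. With probability at least $1-e^{-t^2/2}$, all but $d_0$ eigenvalues of $(G^TG)^{1/2}$ lie within $\sqrt{p'}+2+t/\sqrt{d_0+1}$ of $\sqrt p$.

To see this, recall from [19, Thm. II.13] that all of them lie within $\sqrt{p'}+2$ of $\sqrt p$ with probability at least $1-2e^{-2}>1/2$. By Mirsky's inequality, the Euclidean distance from their vector to this cube is 1-Lipschitz in $G$. Its median is zero, so Gaussian concentration bounds it by $t$ with the stated probability.

**(F2)** For $t>1$, $B_r(tr/n)\le\exp(-r\Lambda(t)/2)$ [20, Lemma 2.2].

**(F3)** If $\lambda r=o(n)$, then with probability $1-O(N^{-3})$ all points satisfy $\|\mathbf m_i\|^2=n(1+O(\varepsilon))$. This follows from chi-square tail bounds and $L=O(r)$.

**(F4)** Suppose a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, has mean $\mu I$. For $0<\delta<1$, it is within $\delta\mu$ of $\mu I$ with probability at least $1-2re^{-\delta^2\mu/(3R)}$ [21, Thm. 1.1].

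### Proof of Lemma 1

*Step 1: error sizes.* Put $s=\lambda N$ and $\Theta=s/\sqrt{nN}$. By (3), $\Theta\ge c$ and $\lambda\ge ch$.

For one fixed set, use (F1) with $(d_0,t)=(0,4\sqrt L)$. For the simultaneous statement, use $(d_0,t)=(\lceil r/\sqrt L\rceil,2\sqrt N)$. Its failure probability $e^{-2N}$ permits a union bound over all $2^N$ sets.

Let $b=\sqrt r+2+t/\sqrt{d_0+1}$. In both cases $b=o(\sqrt N)$, and
$$b\big(\sqrt n+(1+\lambda)\sqrt N\big)+\varepsilon(n+N+s)=o(s).\tag{9}$$
For the term $b\sqrt N$, use $r=o(n)$ and, in the second case, $\lambda^2d_0\ge c\sqrt L$. For the terms with $\varepsilon$, use $\varepsilon\to0$, $\varepsilon/\lambda=O(\sqrt{r/n})$ and $\varepsilon n/s=O(\sqrt{L/N}+r/N)$.

Let $J\to\infty$ so slowly that all vanishing ratios in this step, including $d_0/r$, $r/n$ and $r/N$, still vanish after multiplication by any fixed power of $J$.

*Step 2: a three-term recursion.* Fix $T$ with $m\asymp N$. In coordinates adapted to $U$, its unnormalized data matrix $M$ has an $r\times m$ top block $A$ and an independent standard Gaussian bottom block $Z$.

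We have $AA^T=GG^T+\lambda G_1G_1^T$, where $G$ is standard Gaussian and $G_1$ consists of its inlier columns. By (F1) and (9), $AA^T$ equals $a^2I$, with $a^2=m+\lambda m_1$, up to a matrix of norm $o(s)$ and a matrix of rank at most $2d_0$.

Set $V_0=A^T(AA^T)^{-1/2}$. For $1\le j\le J+1$, take successive polar decompositions, with $R_j$ and $R_j'$ symmetric:
$$\Big(I-\sum_{1\le i<j}U_iU_i^T\Big)ZV_{j-1}=U_jR_j,\qquad\Big(I-\sum_{0\le i<j}V_iV_i^T\Big)Z^TU_j=V_jR_j'.$$
Given the earlier blocks, the compression of $Z$ to the unexplored left and right subspaces is standard Gaussian. Thus $R_j$ and $R'_j$ are square roots of Gram matrices of standard Gaussian matrices of sizes $(n-jr)\times r$ and $(m-jr)\times r$. By (F1), they equal $\sqrt n\,I$ and $\sqrt m\,I$ up to norm $O(Jb)$ and rank $d_0$.

The construction gives
$$ZV_0=U_1R_1,\qquad Z^TU_j=V_{j-1}R_j+V_jR_j',\qquad ZV_j=U_jR_j'+U_{j+1}R_{j+1},$$
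and $AV_j=0$ for $j\ge1$.

By (F3), $H_T=M\Omega$ with $\Omega$ diagonal and $\Omega=I+O(\varepsilon)$. The full data matrix has squared norm $O(n+N+s)$, so (9) gives $H_T^TH_T=M^TM+o(s)$ for all $T$.

Define $Y=(H_T^TH_T-(n+m)I)/\sqrt{nm}$. Combining these relations, for $1\le j\le J$,
$$YV_0\simeq\theta_TV_0+V_1,\qquad YV_j\simeq V_{j-1}+V_{j+1}.\tag{10}$$
Here $\simeq$ allows an error of norm $o(\Theta)$ plus an error of rank $O(Jd_0)$. By the choice of $J$, the errors keep this size after summing over $j$.

Since $A^TA$ has rank $r$, Weyl's inequality and (F1) for $Z$ show that the $(r+d_0+1)$th largest eigenvalue of $Y$ is at most $2+o(\Theta)$. This is the second claim of a).

For complex $\omega$ with $0<|\omega|<1$, let $F_\omega=\sum_{j=0}^J\omega^jV_j$. Summing (10) yields
$$\big(Y-(\omega+\omega^{-1})I\big)F_\omega\simeq(\theta_T-\omega^{-1})V_0+\omega^JV_{J+1}-\omega^{J+1}V_J.\tag{11}$$

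*Step 3: the leading singular space.* Let $T$ be admissible, and write $\theta=\theta_T\asymp\Theta$. Let $F$ be $F_{1/\theta}$ rescaled to have orthonormal columns. Then $V_0^TF=(\sqrt{1-\theta^{-2}}+o(1))I$. By (11), on a subspace $\mathcal S\subseteq\mathbb R^r$ of codimension $O(Jd_0)$,
$$\|(Y-(\theta+1/\theta)I)F\xi\|=o(\Theta)\|\xi\|.$$
Let $\Pi$ be the spectral projector of $Y$ for an interval about $\theta+1/\theta$ whose width is $o(\Theta)$ but much larger than this error. Then $\|\Pi F\xi-F\xi\|=o(1)\|\xi\|$ on $\mathcal S$, so $\Pi$ has rank at least $\dim\mathcal S$. Since $\theta+1/\theta-2\ge c\Theta$, its eigenvalues are among the largest $r+d_0$. This proves a) with $d=O(Jd_0)$.

Restrict $\mathcal S$ by a further $O(d_0)$ linear conditions so that, for every unit $\xi\in\mathcal S$, the vector $v=\Pi F\xi$ lies in the span of the first $r$ right singular vectors, and $(AA^T)^{1/2}\xi=a\xi+o(a)$. Then $H_Tv$ is in the range of $Q_T$, and
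$$\|H_Tv\|^2\sim e_m(\theta),\qquad\langle U\xi,H_Tv\rangle=\langle\Omega A^T\xi,v\rangle=a\big(\sqrt{1-\theta^{-2}}+o(1)\big).$$
Now $a^2=\sqrt m(\sqrt m+\theta\sqrt n)$ and $e_m(\theta)=(\sqrt m+\theta\sqrt n)(\sqrt m+\sqrt n/\theta)$. Therefore
$$a^2(1-\theta^{-2})/e_m(\theta)=\rho_T,\tag{12}$$
which proves b).

For c), consider $Y'=Y+(\theta-\theta_T)V_0V_0^T\succeq Y$. It satisfies (10) with $\theta$ in place of $\theta_T$. It obeys the same bound on the $(r+d_0+1)$th eigenvalue, because $V_0$ spans the range of $A^TA$. The proof of a) applied to $Y'$ gives c). ∎

### Proof of Lemma 2

Outside the failure event of (F3), the event in question implies $\|Q\mathbf m\|^2\le r(1+\nu)y$, where $y=t(1+C\varepsilon)/(1+\nu)$. The hypotheses give $1-y\asymp\nu$ and $\Lambda(y)\sim\Lambda(t/(1+\nu))\ge c\nu^2$.

On the range of $Q$, the covariance of $Q\mathbf m$ has $r-d$ eigenvalues at least $1+\nu$, where $d=o(r)$, and the others are at least 1. With $\tau=1/y-1=O(\nu)$, the Chernoff bound is
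$$e^{\tau ry/2}(1+\tau)^{-(r-d)/2}\Big(1+\frac\tau{1+\nu}\Big)^{-d/2}\le\exp\Big(-\frac r2\Lambda(y)+\frac{d\tau\nu}2\Big).$$
The last term in the exponent is $o(r\nu^2)$. ∎

## Appendix B. Proof of Theorem 2 c)

The first lemma shows that, outside the leading singular space of a clean sample, $U$ is spread thinly over the singular vectors.

**Lemma 3.** *Let $M$ consist of $m\asymp N$ unnormalized inliers, with $\lambda_*/2\le\lambda\le\lambda_*$. Suppose $\theta=\lambda\sqrt{m/n}$ has a limit in $(1,\infty]$, and $n/m$ has a limit in $[0,\infty]\setminus\{1\}$. Put $\rho=(1-\theta^{-2})/(1+n/(\lambda m))$. Let $w_1,\dots,w_n$ be the left singular vectors, using a uniformly random basis of the left null space. Then w.h.p.:*

*a) the span of $w_1,\dots,w_r$ has an orthonormal basis $W$ with $U^TW=\sqrt\rho\,(I+o(1))$;*

*b) $\sum_{k>r}\pi_k^2=o(\rho^2r)$, where $\pi_k=\|U^Tw_k\|^2$.*

*Proof.* By (3), $\lambda r=o(n)$. Use the proof of Lemma 1 with $d_0=0$ and $\Omega=I$. The matrix $M\Pi F/\sqrt{e_m(\theta)}$ spans the leading space and has Gram matrix $I+o(1)$. By (12), its product with $U^T$ is $\sqrt\rho\,(I+o(1))$. Orthonormalizing gives a).

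If $\theta\to\infty$, then (3) forces $n/m\to0$, and hence $\rho\to1$. Part a) gives $\sum_{k>r}\pi_k=o(r)$. Since $\pi_k\le1$, b) follows.

Suppose $\theta$ is bounded, and take $r<k\le\min(n,m)$. Since $\Sigma\succeq I$, the singular values of $M$ dominate those of a standard Gaussian matrix. By (F1), $\sigma_k\ge|\sqrt n-\sqrt m|-O(\sqrt L)$. Thus $\sigma_k^2\ge c(n+m)$. Together with Lemma 1 a), this places the corresponding eigenvalue of $Y$ within $o(J^{-1/2})$ of some number $2\cos\varphi$.

Multiply (11) on the left by $v_k^T$, where $v_k$ is the right singular vector, and take $\omega=(1-J^{-1/2})e^{i\varphi}$. We have
$$\|F_\omega\|\le J^{1/4},\qquad|\omega+\omega^{-1}-2\cos\varphi|=O(J^{-1/2}),\qquad|\omega|^J\to0,\qquad|\theta-\omega^{-1}|\ge c.$$
It follows that $\|V_0^Tv_k\|=o(1)$, uniformly in $k$. By (12),
$$\pi_k=\|Av_k\|^2/\sigma_k^2\le C\rho\,\|V_0^Tv_k\|^2.$$
Since $\sum_k\|V_0^Tv_k\|^2\le r$, these indices contribute $o(\rho^2r)$.

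If $n>m$, each null vector is uniform on a sphere in a space of dimension $n-m\asymp n$, so $\mathbb E\pi_k^2\le3r^2/(n-m)^2$. The expected total is $O(r^2/n)$. This is $o(\rho^2r)$, because here $\rho^2\asymp m/n$. ∎

**Lemma 4.** *Suppose that, given some side information, $\mathbf y$ has density $f$ with respect to $\mathcal N(0,I_n)$. Insert $\mathbf y$ at a uniformly random position among $N_{\mathcal O}$ independent standard Gaussian vectors. For every $D>0$, any rule locates it with probability at most $\mathbb P(f(\mathbf y)>D)+D/(N_{\mathcal O}+1)$.*

*Proof.* Let $\hat j$ be the selected position. Let $\mathbb E_0$ refer to independent standard Gaussian vectors $\mathbf y_j$ in all positions. The probability of success with $f(\mathbf y)\le D$ is
$$\frac1{N_{\mathcal O}+1}\sum_j\mathbb E_0\big[1_{\{\hat j=j\}}f(\mathbf y_j)1_{\{f(\mathbf y_j)\le D\}}\big]\le\frac D{N_{\mathcal O}+1}.\qquad∎$$

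We need two further facts about likelihood ratios.

**(F5)** If $f=dP/dP'$, then $\mathbb E_P(\log f)_-\le1$. By Markov's inequality, $\mathrm{KL}(P\|P')=o(L)$ implies $f\le N^{o(1)}$ w.h.p. under $P$.

**(F6)** Let $f$ be the density of $\mathcal N(0,C_1)$ relative to $\mathcal N(0,C_2)$ in $\mathbb R^r$. Suppose the eigenvalues $y_i$ of $C_2^{-1}C_1$ equal $y+o(h)$, where $y\ge c$ and $y=1+O(h)$. Under the first law, $\log f=\frac12\sum_i[(y_i-1)g_i^2-\log y_i]$ with independent standard Gaussian $g_i$. Its mean is $\frac r2\Lambda(y)+o(L)$. By Bernstein's inequality, it exceeds its mean by any fixed positive multiple of $L$ with probability at most $N^{-c}$.

We now prove the converse. Adding independent Gaussian noise to the data and rescaling lowers $\lambda$. So it is enough to treat $\lambda=(1-\eta)\lambda_*$, with $\eta$ as small as we wish. It is also enough to treat subsequences on which $\beta$ and $\lambda_*/\sqrt\beta\ge1$ have limits, possibly infinite.

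### Case 1: $\lambda_*/\sqrt\beta\to1$

Reveal all inliers but one. Exact recovery requires locating the last. Let $\Delta_j$ be the expected divergence from $\mathcal N(0,I_n)$ of the conditional law of an inlier given $j-1$ others. By (F5) and Lemma 4 with $D=\sqrt{N_{\mathcal O}}$, it suffices to prove $\Delta_{N_{\mathcal I}}=o(L)$.

By convexity, $\Delta_j$ is nondecreasing. By the chain rule, $\sum_{j\le m}\Delta_j$ is the divergence of $m$ inliers from pure noise. We show that this sum is $O(r^2)$ for $m=\lceil(1+\eta)N_{\mathcal I}\rceil$. That gives $\Delta_{N_{\mathcal I}}=O(r^2/N)=o(L)$.

Write these inliers as $\sqrt\lambda\,URV^T+Z$. Here $RV^T$ is the polar decomposition of the $r\times m$ Gaussian coefficient matrix, so $V$ is uniform and independent of $R$. By convexity we may condition on $R$.

The conditional divergence is always at most $\lambda\|R\|_F^2/2$. The event $\|R\|^2>(1+\eta/2)m$ has probability at most $e^{-cm}$. It contributes $o(1)$ by Cauchy–Schwarz, since $\lambda\le N^C$.

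Off this event, bound the divergence by the logarithm of the second moment of the likelihood ratio. With independent copies $U',V'$, this is
$$\log\mathbb E\exp\big(\lambda\operatorname{tr}(R\,U^TU'\,R\,V'^TV)\big).$$
An $n\times r$ standard Gaussian matrix with polar factor $U'$ has conditional mean $\kappa_nU'$, where $\kappa_n\sim\sqrt n$ by (F1). The same holds for $V'$, with $\kappa_m\sim\sqrt m$.

Jensen's inequality therefore lets us replace $U^TU'$ and $V'^TV$ by independent $r\times r$ standard Gaussian matrices divided by $\kappa_n$ and $\kappa_m$. If $s_i$ are the eigenvalues of $R$, the resulting bound is
$$-\frac12\sum_{i,j\le r}\log\Big(1-\frac{\lambda^2s_i^2s_j^2}{\kappa_n^2\kappa_m^2}\Big).$$
This is $O(r^2)$, because $\lambda s_is_j/(\kappa_n\kappa_m)\le(1-\eta)(1+\eta/2)\sqrt{1+\eta}+o(1)$ stays below 1.

### Case 2: $\lim\lambda_*/\sqrt\beta>1$

We show that one inlier can be made atypical without noticeably changing the law of the data, and that this inlier cannot be located.

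*Step 1: parameters.* Take $\eta<1/2$ so small that $\lim\lambda/\sqrt\beta>1$. Choose a fixed $\kappa\in(0,\eta/4)$ such that $m=\lceil(1+\kappa)N_{\mathcal I}\rceil$ satisfies $\lim n/m\ne1$. Give the algorithm $m-N_{\mathcal I}+1$ extra labelled inliers.

With $\rho$ as in Lemma 3, put $\nu=\lambda\rho$. Set $\lambda'=\lambda m/N_{\mathcal I}\le(1-\eta/2)\lambda_*$. Direct substitution gives
$$\nu=\frac{\lambda\lambda'-\beta}{\lambda'+\beta}\le\lambda'\rho_*(\lambda')\le(1-\eta/2)\lambda_0.$$
Fix $\delta>0$ with $1+\nu\le(1+\lambda_0)^{1-\delta}$. Define
$$t=\min(1+\nu,u_+^{1-\delta}),\qquad\tau=\frac1t-\frac1{1+\nu}\in[0,Ch].$$
Then $1\le t\le u_+^{1-\delta}$ and $u_-^{1-\delta}\le t/(1+\nu)\le1$. By (4),
$$\frac r2\Lambda\Big(\frac t{1+\nu}\Big)\le(1-\delta)\log N_{\mathcal I},\qquad\frac r2\Lambda(t)\le(1-\delta)\log N_{\mathcal O}.\tag{13}$$

For an $n\times r$ matrix $\tilde W$ with orthonormal columns, let $\mathcal R_{\tilde W}$ be the standard Gaussian law of $(\mathbf a,\mathbf z)$ tilted by $\exp(-\tau\|\tilde W^T\mathbf y\|^2/2)$, where $\mathbf y=\sqrt\lambda\,U\mathbf a+\mathbf z$. It is centred Gaussian with precision matrix
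$$I+\tau\Gamma_{\tilde W}\Gamma_{\tilde W}^T,\qquad\Gamma_{\tilde W}=\begin{bmatrix}\sqrt\lambda\,U^T\tilde W\\ \tilde W\end{bmatrix}.$$
If $\tilde W^T\Sigma\tilde W=(1+\nu)I+o(h)$, then under this law $\tilde W^T\mathbf y$ has covariance $tI+o(h)$.

*Step 2: planting an atypical inlier.* Generate the inliers and outliers as two lists, and shuffle them at the end. Set aside $p=\lceil N_{\mathcal I}/L\rceil$ of the original inliers. Let $W_0$ be the basis from Lemma 3 a) for the other $m-p+1\sim m$ inliers, including the extra ones. W.h.p., $W_0^T\Sigma W_0=(1+\nu)I+o(h)$.

Condition on $U$ and those inliers. Let $g$ be the density of $\mathcal R_{W_0}$ relative to the untilted law; it is a function of $W_0^T\mathbf y$. By (F6) and (13), $\mathcal R_{W_0}(g>D)\to0$ for $D=N_{\mathcal I}^{1-\delta/2}$.

Replace a uniformly chosen one of the $p$ inliers by a point $\mathbf y$ drawn from $\mathcal R_{W_0}$. The likelihood ratio of this change is $p^{-1}\sum_ig(\mathbf m_i)$. Truncating $g$ at $D$ and bounding the variance gives
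$$\mathbb E\Big|\frac1p\sum_ig(\mathbf m_i)-1\Big|\le2\mathcal R_{W_0}(g>D)+\sqrt{D/p}\to0.$$
So the success probability changes by $o(1)$.

Call the modified law $\mathbb P_0$. Reveal the list $\mathcal D$ of the other $m$ inliers, together with its singular basis from Lemma 3. Given $U$, these inliers are independent with law $\mathcal N(0,\Sigma)$. Let $\mathcal A$ be the event that the algorithm locates $\mathbf y$ among the outliers. It remains to show that $\mathbb P_0(\mathcal A)\to0$.

*Step 3: changing the tilt.* Let $W,w_k,\pi_k$ be as in Lemma 3 for $\mathcal D$, with data matrix $M$. The posterior density of $U$ given $\mathcal D$ is proportional to
$$\exp\Big(\frac{\lambda}{2(1+\lambda)}\operatorname{tr}(U^TMM^TU)\Big).$$
It is invariant under flipping the signs of the coordinates along any of $w_{r+1},\dots,w_n$. Given $\mathcal D$ and the orbit of $U$ under these flips, the signs are therefore independent and uniform. Averaging over them and using Cauchy–Schwarz, w.h.p.
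$$\mathbb E\|U^T(I-WW^T)W_0\|_F^2=\sum_{k>r}\pi_k\|W_0^Tw_k\|^2\le\Big(r\sum_{k>r}\pi_k^2\Big)^{1/2}=o(\rho r).$$
This norm does not depend on which bases of the two leading spaces are used.

Both $U^TW$ and $U^TW_0$ equal $\sqrt\rho\,(I+o(1))$, and
$$U^TW_0=U^TW\,W^TW_0+U^T(I-WW^T)W_0.$$
Hence $\|W^TW_0-I\|_F^2=o(r)$ w.h.p. It follows that
$$\|W-W_0\|_F^2=2\operatorname{tr}(I-W^TW_0)=o(r),\qquad\lambda\|U^T(W-W_0)\|_F^2=o(r).$$
Thus $\|\Gamma_W-\Gamma_{W_0}\|_F^2=o(r)$. Both matrices have bounded norm, so both precision matrices lie between $I$ and $CI$. Consequently, w.h.p.,
$$\mathrm{KL}(\mathcal R_{W_0}\|\mathcal R_W)\le C\tau^2\|\Gamma_W-\Gamma_{W_0}\|_F^2=o(L).$$

Let $\mathbb P_1$ be the law in which $(\mathbf a,\mathbf z)$ is drawn from $\mathcal R_W$ instead. Put $\mu_k=\sqrt\lambda\,w_k^TU\mathbf a$. Under $\mathbb P_0$, given $U$ and $\mathcal D$, the vector $\mathbf a$ is centred Gaussian with covariance at most $I$. The conditional mean of $\sum_{k>r}\mu_k^4$ is thus at most $3\lambda^2\sum_{k>r}\pi_k^2$, which is $o(\nu^2r)=o(L)$ w.h.p.

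With suitable deterministic error sequences, the event
$$\mathcal E=\Big\{W^T\Sigma W=(1+\nu)I+o(h),\ \ \sum_{k>r}\mu_k^4=o(L)\Big\}$$
therefore holds w.h.p. under $\mathbb P_0$. By (F5),
$$\mathbb P_0(\mathcal A)\le o(1)+N^{o(1)}\,\mathbb P_1(\mathcal A\cap\mathcal E).\tag{14}$$

*Step 4: removing the remaining signal.* Let $\mathbb P_2$ be the same as $\mathbb P_1$, except that $\mathbf y=\sqrt\lambda\,WW^TU\mathbf a+\mathbf z$. Condition on $\mathcal D$, the orbit of $U$, $\mathbf a$ and $WW^T\mathbf z$. These determine $\mathcal E$ and $WW^T\mathbf y$, and have the same law under $\mathbb P_1$ and $\mathbb P_2$.

The tilt is unchanged by the sign flips, so the signs remain independent and uniform. The coordinates $w_k^T\mathbf y$, $k>r$, are therefore independent. Their laws are $\frac12\mathcal N(\mu_k,1)+\frac12\mathcal N(-\mu_k,1)$ under $\mathbb P_1$ and $\mathcal N(0,1)$ under $\mathbb P_2$. On $\mathcal E$, the second moment of the likelihood ratio is
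$$\prod_{k>r}\cosh(\mu_k^2)\le\exp\Big(\frac12\sum_{k>r}\mu_k^4\Big)=N^{o(1)}.$$
By Cauchy–Schwarz,
$$\mathbb P_1(\mathcal A\cap\mathcal E)\le N^{o(1)}\,\mathbb P_2(\mathcal A\cap\mathcal E)^{1/2}.\tag{15}$$

Finally, under $\mathbb P_2$, condition on $U$ and $\mathcal D$ satisfying the first requirement of $\mathcal E$. Then $\mathbf y$ is centred Gaussian, with covariance $tI+o(h)$ on the span of $W$ and an independent standard Gaussian component on its complement. By (F6) and (13), its density exceeds $N_{\mathcal O}^{1-\delta/2}$ with probability at most $N^{-c}$. Lemma 4 gives $\mathbb P_2(\mathcal A\cap\mathcal E)\le N^{-c}$. With (14) and (15), this proves $\mathbb P_0(\mathcal A)\to0$. ∎

## Appendix C. Proof of Theorem 3

By (F3), w.h.p. all $\|\mathbf m_i\|$ and $\|\mathbf z_i\|$ are $(1+o(1))\sqrt n$. Fix an inlier $i$. W.h.p., $\lambda\|U^T\mathbf x_i\|^2=O(\lambda(1+\lambda)r/n)=o(1)$. Given $U$ and $\mathbf x_i$, each $\mathbf x_i^T\mathbf m_j$ with $j\ne i$ is then centred Gaussian with variance $1+o(1)$. A union bound gives, w.h.p.,
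$$\cos q_i\le(1+o(1))\sqrt{2L/n}.$$

Fix $\delta>0$ with $N_{\mathcal I}N_{\mathcal O}\ge N^{1+2\delta}$. The cosines between $\mathbf x_o$ and $\mathbf z_j$, for $o\in\mathcal O$ and $j\in\mathcal I$, are pairwise independent, with density of order $\sqrt n\,(1-y^2)^{(n-3)/2}$. Since $L=o(n)$, each exceeds $\sqrt{2(1+\delta)L/n}$ with probability $N^{-1-\delta+o(1)}$. By Chebyshev's inequality, w.h.p. at least one does.

Anderson's inequality states that adding an independent vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set. Apply it to each inlier, conditionally on $U$ and the outliers. It shows that $\max_{o,j}|\mathbf x_o^T\mathbf m_j|$ stochastically dominates $\max_{o,j}|\mathbf x_o^T\mathbf z_j|$. Hence w.h.p. some outlier has
$$\cos q_o\ge(1-o(1))\sqrt{2(1+\delta)L/n}>\cos q_i.\qquad∎$$
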